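# Sharp Restricted Isometry Thresholds of High Order for ℓ_p Recovery from Multiple Measurement Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the largest bound on the restricted isometry constant $\delta_k$ which guarantees that $\ell_p$ minimization, $0<p\le1$, recovers all jointly $s$-sparse vectors from any number of measurement vectors. We determine this bound exactly when $k\ge 4s/3$ and $(1-p)(k-s-1)\ge4$. Furthermore, for every $p\in(0,1]$ and every $t>2$, we find the best bound on $\delta_{\lceil ts\rceil}$ that does not depend on $s$. Finally, we settle how small $p$ must be in the theorem of Lai and Liu on matrices with $\delta_{2s+1}<1$. For fixed $s$, the supremum of the exponents that work whenever $\delta_{2s+1}\le\delta$ is asymptotic to $2\log(1+2/s)/\log\frac1{1-\delta}$ as $\delta\to1$.

## 1 Introduction

Let $A$ be a real sensing matrix of size $m\times N$. In the problem of multiple measurement vectors, one observes $B=AX$ and looks for the $N\times r$ matrix $X$. Its columns are assumed to be jointly $s$-sparse, that is, at most $s$ of its rows $X_1,\dots,X_N$ are nonzero. For $0<p\le 1$, a standard method is to

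$$\text{minimize}\quad \|X\|_{2,p}^p=\sum_{i=1}^N\|X_i\|_2^p\quad\text{subject to}\quad AX=B. \tag{1}$$

When $r=1$ this is the usual $\ell_p$ minimization.

Guarantees for (1) are often expressed through the best constants $\alpha_k,\beta_k$ such that

$$\alpha_k\|x\|_2\le\|Ax\|_2\le\beta_k\|x\|_2\quad\text{for all $k$-sparse }x.$$

As in [4], put $\gamma_k=\beta_k^2/\alpha_k^2$, with $\gamma_k=\infty$ if $\alpha_k=0$. The restricted isometry constant is $\delta_k=\max\{1-\alpha_k^2,\ \beta_k^2-1\}$. When $\gamma_k$ is finite we have $\delta_k\ge(\gamma_k-1)/(\gamma_k+1)$, with equality for a suitable multiple of $A$. Lai and Liu [7] proved the following.

**Theorem 1.1** *Fix $p\in(0,1]$ and $r\ge1$. Every $X$ with at most $s$ nonzero rows is the unique solution of (1) for $B=AX$ if and only if*

$$\|z_S\|_p<\|z_{S^c}\|_p\quad\text{for all } z\in\ker A\setminus\{0\}\text{ and all } |S|\le s. \tag{2}$$

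*Moreover, if $\delta_{2s+1}<1$, then this holds for all sufficiently small $p$.*

Their proof of the last assertion works when $\gamma_{2s+1}<(1+1/s)^{2/p-1}$. To ask how far such a condition can be relaxed, define

$$\gamma^*(s,k,p)=\inf\{\gamma_k(A): A\text{ fails (2)}\},\qquad \delta^*=\frac{\gamma^*-1}{\gamma^*+1},$$

where $A$ runs over real matrices of all sizes. By Theorem 1.1, for every $r$, the weakest bound on $\delta_k$ that guarantees recovery is $\delta_k<\delta^*(s,k,p)$.

Most earlier work concerns $p=1$ or $k\le2s$. Sun [10] showed that $\delta_{2s}<1$ already suffices for small $p$, and Davies and Gribonval [2] constructed matrices for which recovery fails. The two parts of the next theorem are due to Cai and Zhang [1] and to Zhang and Li [13].

**Theorem 1.2** *Let $t=k/s$. Property (2) holds in each of the following cases:*

*(i) $p=1$, $t\ge4/3$ and $\delta_k<\sqrt{(t-1)/t}$;*

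*(ii) $0<p\le1$, $t=2$ and $\delta_k<\eta/(2-p-\eta)$, where $\eta>0$ solves $p\eta^{2/p}+2\eta=2-p$.*

*Neither bound can be replaced by a larger one independent of $s$.*

For $2\le k<4s/3$ the best bound is $t/(4-t)$, by [12] and the monotonicity of (2) in $p$ [5]. Case (ii) has been extended to $4/(2+p)\le t\le2$; see [11] and the references there.

The argument for $p<1$ meets an obstacle beyond $k=2s$. It writes the tail of a null vector as an average of $(k-s)$-sparse vectors and estimates $A$ on the difference of two of them. Such a difference may have $2(k-s)$ nonzero entries, and this first exceeds $k$ at the order $k=2s+1$ of Theorem 1.1. Accordingly, Wan's general condition [11] involves both $\delta_{ts}$ and $\delta_{2(t-1)s}$. For $t>2$, sufficient conditions on $\delta_{ts}$ alone appear in [8], [11] and [14], and examples of failure in [11]. To our knowledge, matching bounds were not known for $t>2$ and $p<1$. Also, the optimality in Theorem 1.2 is obtained by letting $s$ grow, so it does not identify $\delta^*$ for a given $s$.

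To state our answer, let

$$f(n)=\frac{n+s\,(n/s)^{2/p}}{n+s-k},\qquad n\ge s,\quad n>k-s. \tag{3}$$

Let $\Gamma_{\mathbb R}$ and $\Gamma_{\mathbb Z}$ be the minima of $f$ over the real numbers and over the integers in this range. Our main result is the following.

**Theorem 1.3** *Let $s\ge1$ and $k\ge4s/3$ be integers, let $0<p\le1$, and write $\gamma^*=\gamma^*(s,k,p)$.*

*(a) We always have $\Gamma_{\mathbb R}\le\gamma^*\le\Gamma_{\mathbb Z}$.*

*(b) If $(1-p)(k-s-1)\ge4$, then $\gamma^*=\Gamma_{\mathbb Z}$.*

*(c) If $k\ge2s$ and $p\le1/2$, then $\gamma^*\ge\Gamma_{\mathbb Z}-1$.*

*(d) If $k\ge2s$ and $p=1$, then $\gamma^*=\Gamma_{\mathbb R}$.*

*In (b) and (d) the infimum defining $\gamma^*$ is attained.*

The two sides of (a) have the same limit when $s\to\infty$ with $k/s$ and $p$ fixed. This closes the range $t>2$; an explicit formula is given in Theorem 3.1. For instance, when $p=1/2$ the best bound on $\delta_{3s}$ independent of $s$ is $0.9752\ldots$, whereas [8] gives $0.9428\ldots$.

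For each $p<1$, part (b) gives the exact threshold for all but finitely many pairs $(s,k)$ with $k\ge2s$. It thus refines Theorem 1.2(ii) even at the order $2s$. When $s=10$ and $p=0.1$, the proof in [7] requires $\gamma_{21}<6.11\ldots$, and the exact threshold is $395.37\ldots$. Some restriction in (b) is necessary, as we explain at the end of §3.

The obstacle above is removed by reaching the sparse vectors through a martingale that changes two coordinates at a time. Its variance under $A$ is then controlled by $\beta_2$ alone. Part (b) needs in addition an inequality between the $\ell_p$, $\ell_1$ and $\ell_2$ norms that takes the integrality of the support size into account.

We prove Theorem 1.3 in §2. In §3 we derive the explicit recovery conditions and show that recovery below the threshold is stable.

## 2 The Proof of Theorem 1.3

Throughout, put

$$d=k-s\ge1,\qquad q=\frac2p-1,\qquad P(n)=s(n/s)^{2/p}.$$

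Then

$$f(n)=\frac{n+P(n)}{n-d}=\frac{1+(n/s)^q}{1-d/n}. \tag{4}$$

The proof has three parts: the examples, the lower bounds in (a) and (b), and the lower bound in (c).

We begin with the examples. The first uses the construction of [2]. Let $n$ be an integer as in (3), put $a=(s/n)^{1/p}\le1$, and let $z\in\mathbb R^{s+n}$ consist of $s$ entries equal to $1$ followed by $n$ entries equal to $a$. Take for the rows of $A$ an orthonormal basis of $z^\perp$. Since $na^p=s$, property (2) fails. From

$$\|Ax\|_2^2=\|x\|_2^2-\frac{\langle x,z\rangle^2}{\|z\|_2^2}$$

we get $\beta_k=1$ and

$$\alpha_k^2=1-\frac{s+da^2}{s+na^2}=\frac1{f(n)}.$$

Hence some matrix that fails (2) has $\gamma_k=\Gamma_{\mathbb Z}$.

For the second example, let $p=1$, $k\ge2s$ and $n=2k-s$. With $J$ denoting an all-ones block, set

$$G=\begin{pmatrix}sI_s&-J\\-J^T&nI_n\end{pmatrix}.$$

This matrix is positive semidefinite, because the operator norm of $J$ is $\sqrt{sn}$. It annihilates the vector with $s$ entries equal to $n$ followed by $n$ entries equal to $s$. So $A=(G/k)^{1/2}$ fails (2).

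Consider a principal $k\times k$ submatrix of $G-kI$ with $i$ indices in the first block. It has the form $\begin{pmatrix}-dI&-J\\-J^T&dI\end{pmatrix}$. Its square is block diagonal and has norm

$$d^2+i(k-i)\le d^2+sd=dk,$$

since $i\le s\le k/2$. Thus $\delta_k\le\sqrt{d/k}$, and so $\gamma_k\le(\sqrt t+\sqrt{t-1})^2$ with $t=k/s$. On the other hand, for $w>0$,

$$f(d+sw)=w+2t-1+\frac{t(t-1)}w,$$

so $\Gamma_{\mathbb R}=(\sqrt t+\sqrt{t-1})^2$. Therefore (d) will follow from (a).

For the second part we need three lemmas. The first adds a variance estimate to the sparse representation of a polytope in [1]. The rounding procedure is the pivotal method of survey sampling [3], also known as dependent rounding [9].

**Lemma 2.1** *Let $l\ge1$ be an integer, let $\tau>0$, and suppose that $\|v\|_\infty\le\tau$ and $\|v\|_1=l\tau$. There is a random vector $u$ with $\mathbb Eu=v$, supported in the support of $v$, which has exactly $l$ nonzero entries, all of modulus $\tau$, and satisfies*

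$$\mathbb E\|A(u-v)\|_2^2\le\beta_2^2\,\big(l\tau^2-\|v\|_2^2\big). \tag{5}$$

**Proof.** Start from $u=v$, and call an index $i$ fractional if $0<|u_i|<\tau$. As long as $\|u\|_1=l\tau$, there cannot be exactly one fractional index.

If $i$ and $j$ are distinct fractional indices, consider the line through $u$ with direction $\operatorname{sgn}(u_i)e_i-\operatorname{sgn}(u_j)e_j$. On each side of $u$, take the first point at which $i$ or $j$ ceases to be fractional. Move to one of these two points, with probabilities chosen so that the mean displacement is zero.

Each step preserves $\|u\|_1$ and the bound $\|u\|_\infty\le\tau$, and it reduces the number of fractional indices. So after at most $N$ steps $u$ has the required form. The increments $\xi_1,\dots,\xi_N$, taken to be zero after the process stops, are $2$-sparse martingale differences. The vectors $A\xi_i$ are martingale differences too. By orthogonality,

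$$\mathbb E\|A(u-v)\|_2^2=\sum_i\mathbb E\|A\xi_i\|_2^2\le\beta_2^2\sum_i\mathbb E\|\xi_i\|_2^2=\beta_2^2\,\mathbb E\|u-v\|_2^2.$$

The last expectation equals $l\tau^2-\|v\|_2^2$. ∎

Next we test $A$, as in [1] and [13], on combinations of $u$ with the large part of a null vector.

**Lemma 2.2** *Let $v,l,\tau$ be as in Lemma 2.1. Let $h\ne0$ be a $(k-l)$-sparse vector whose support is disjoint from that of $v$, and suppose that $A(h+v)=0$ and $\alpha_k>0$. Put*

$$H=\|h\|_2^2,\qquad V=\|v\|_2^2,\qquad U=l\tau^2.$$

*Let $V_0>0$ solve $V_0(2H+V_0)=HU$, and let $W=\max\{V,V_0\}$. Then*

$$\gamma_k\,\frac WU\,(U-W)\ge H+W. \tag{6}$$

**Proof.** Scale $A$ so that $\beta_k=1$. Take $u$ from Lemma 2.1, and put $D=\|Av\|_2^2$ and $Y=\mathbb E\|A(u-v)\|_2^2$. By (5), $Y\le U-V$.

Let $\mu=W/U$ and $c=W/H$. Since $V\le U$ and $V_0<U/2$, we have $0<\mu\le1$. The vectors $h+\mu u$ and $ch-u$ are $k$-sparse. Using $Ah=-Av$ and $\mathbb Eu=v$, we obtain

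$$\alpha_k^2(H+\mu^2U)\le\mathbb E\|A(h+\mu u)\|_2^2=(1-\mu)^2D+\mu^2Y, \tag{7}$$

$$(1+c)^2D+Y=\mathbb E\|A(ch-u)\|_2^2\le c^2H+U. \tag{8}$$

Put $\Delta=U-W-Y$. Then (8) says that $(1+c)^2D\le(1+c)W+\Delta$. Substituting this in (7) gives

$$\alpha_k^2(H+\mu W)\le\frac{(1-\mu)^2W}{1+c}+\mu^2(U-W)+\Delta\left[\frac{(1-\mu)^2}{(1+c)^2}-\mu^2\right]. \tag{9}$$

The bracket has the same sign as

$$1-\mu(2+c)=1-\frac{W(2H+W)}{HU}.$$

If $W=V_0$, the bracket vanishes. Otherwise $W=V>V_0$, so the bracket is negative and $\Delta\ge0$. In both cases the last term of (9) can be dropped.

The other two terms add up to

$$W(1-\mu)\frac{1+\mu c}{1+c}=W(1-\mu)\frac{H+\mu W}{H+W}.$$

Hence $\alpha_k^2\le W(1-\mu)/(H+W)$, which is (6). ∎

The third lemma is needed only for (b). It is modeled on the inequality of Harremoës and Topsøe [6] between entropy and the index of coincidence, where the extremal vectors have the same shape.

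**Lemma 2.3** *Let $0<p<1$, let $n$ be an integer with $(1-p)(n-1)\ge4$, and let $0\le\lambda<1$. Suppose that a nonzero vector $x$ and a number $Q\ge\|x\|_2^2$ satisfy*

$$\frac Q{\|x\|_1^2}=\frac{1-\lambda}n+\frac\lambda{n+1}. \tag{10}$$

*Then*

$$\frac{\|x\|_p^2}Q\ge(1-\lambda)n^q+\lambda(n+1)^q.$$

**Proof.** Put $L=\|x\|_1$. We may assume that $x$ minimizes $\sum x_i^p$ on the compact set

$$\Big\{x\ge0:\ \sum x_i=L,\ \sum x_i^2\le Q\Big\}.$$

Since $Q<L^2$, at least two entries of $x$ are positive. If $\sum x_i^2<Q$, a small transfer of mass between two such entries lowers $\sum x_i^p$, by strict concavity. Hence $\sum x_i^2=Q$.

Suppose that the positive entries are not all equal. Then the gradients of the two constraints are independent on the support of $x$. By the Lagrange condition, for some real $\kappa$ the function $g(y)=py^{p-1}+\kappa y$ takes the same value at all positive entries. As $g$ is strictly convex, these entries have exactly two values $b<a$, and $g'(b)<0$.

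If $x_i=x_j=b$ with $i\ne j$, then $e_i-e_j$ is tangent to both constraints. The Hessian of the Lagrangian in this direction is $2g'(b)<0$, which contradicts minimality. So $b$ occurs only once.

In all cases, therefore, $x$ is a multiple of $(1,\dots,1,y)$ with $0\le y<1$, up to order and zero entries. If there are $n'$ ones, then

$$\frac{L^2}Q=\frac{(n'+y)^2}{n'+y^2}\in[n',n'+1),$$

so (10) forces $n'=n$. A computation now gives $\|x\|_p^2/Q=R(y)$ and $\lambda=\Lambda(y)$, where

$$R(y)=\frac{(n+y^p)^{2/p}}{n+y^2},\qquad \Lambda(y)=1-\frac{n^2(1-y)^2}{(n+y)^2}.$$

On $[0,1]$ the function $\Lambda$ increases from $0$ to $1$, while $R(0)=n^q$ and $R(1)=(n+1)^q$. It is thus enough to show that $R$ is a concave function of $\Lambda$, or equivalently that $R'/\Lambda'$ is nonincreasing on $(0,1)$. We have

$$R'(y)=\frac{2n(n+y^p)^q(y^{p-1}-y)}{(n+y^2)^2},\qquad \Lambda'(y)=\frac{2n^2(n+1)(1-y)}{(n+y)^3}.$$

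With $y=e^{-2\theta}$, this gives

$$n(n+1)\frac{R'(y)}{\Lambda'(y)}=\frac{y^{(p-1)/2}(n+y^p)^q(n+y)^3}{(n+y^2)^2}\cdot\frac{\sinh((2-p)\theta)}{\sinh\theta}.$$

The second factor increases with $\theta$, because $2-p>1$ and $\theta\coth\theta$ is increasing. So it decreases with $y$. The derivative of the logarithm of the first factor with respect to $\log y$ is

$$-\frac{1-p}2+\frac{(2-p)y^p}{n+y^p}+\frac{3y}{n+y}-\frac{4y^2}{n+y^2}. \tag{11}$$

The last two terms add up to at most

$$\frac{3y-4y^2}{n+y}\le\frac9{16n}\le\frac1{n+1}.$$

Hence (11) is at most $-\frac{1-p}2+\frac{3-p}{n+1}$, which is nonpositive because $(1-p)(n-1)\ge4$. ∎

We can now prove the lower bounds. Suppose that $A$ fails (2) and $\gamma_k<\infty$, and let $z$ be a null vector that violates (2). It has more than $k$ nonzero entries. We may take for $S$ the positions of its $s$ largest entries in modulus, and we normalize $\|z_S\|_2^2=s$. Then, by Hölder's inequality,

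$$\|z_{S^c}\|_\infty\le1,\qquad \|z_{S^c}\|_p^p\le\|z_S\|_p^p\le s. \tag{12}$$

The continuous function $\tau\mapsto\sum_{i\notin S}\min\{|z_i|/\tau,1\}$ exceeds $d$ for small $\tau$ and tends to $0$ at infinity. So we can choose $\tau>0$ such that

$$x=\big(\min\{|z_i|,\tau\}\big)_{i\notin S}\quad\text{satisfies}\quad L:=\|x\|_1=d\tau.$$

Let $T=\{i\notin S:|z_i|>\tau\}$ and $b=|T|$. Since $x$ has more than $d$ nonzero entries, $b<d$. Apply Lemma 2.2 with

$$h=z_{S\cup T},\qquad v=z-h,\qquad l=d-b,$$

and put $Q=W+b\tau^2$ and $\nu=L^2/Q$. Inequality (6) forces $W<U$. Hence

$$\|x\|_2^2=V+b\tau^2\le Q<d\tau^2,\qquad \nu>d.$$

Moreover,

$$H+W\ge s+Q,\qquad U-W=d\tau^2-Q,\qquad \frac WU\le\frac Q{d\tau^2}=\frac d\nu.$$

Inserting these relations in (6) and dividing by $Q$, we obtain

$$\gamma_k\Big(1-\frac d\nu\Big)\ge1+\frac sQ\ge1+s^{-q}\,\frac{\|x\|_p^2}Q, \tag{13}$$

where the last step uses $\|x\|_p^2\le s^{q+1}$ from (12).

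*The case $\nu<s$.* This can occur only if $d<s$. By (12), $V\le L\le s$. We claim that $Q\le L$. If $\tau\le1$, then $Q<d\tau^2\le L$. If $\tau>1$, then $T$ is empty, so $H=s$, $U=L^2/d$ and $Q=W$. Since $d\ge s/3$,

$$L(2H+L)\ge3L^2\ge \frac{sL^2}d=HU.$$

Thus $V_0\le L$, and the claim follows.

Now $Q\le s$, so (13) gives $\gamma_k(1-d/s)\ge2$. That is, $\gamma_k\ge f(s)\ge\Gamma_{\mathbb Z}$, which suffices for both (a) and (b).

*The case $\nu\ge s$.* Hölder's inequality gives

$$L^{2-p}\le\|x\|_p^p\,\|x\|_2^{2(1-p)}\le\|x\|_p^p\,Q^{1-p},$$

that is, $\|x\|_p^2/Q\ge\nu^q$. By (13) and (4), $\gamma_k\ge f(\nu)\ge\Gamma_{\mathbb R}$. This proves (a), and with it (d).

Assume in addition that $(1-p)(d-1)\ge4$. Let $n=\lfloor\nu\rfloor\ge\max\{s,d\}$, and write $1/\nu=(1-\lambda)/n+\lambda/(n+1)$ with $0\le\lambda<1$. For $j=n$ and $j=n+1$ we have

$$1+(j/s)^q\ge\Gamma_{\mathbb Z}(1-d/j).$$

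This follows from (4) if $j>d$, and it is trivial if $j=d$. Lemma 2.3 and (13) therefore give

$$\gamma_k\Big(1-\frac d\nu\Big)\ge(1-\lambda)\Big(1+\Big(\frac ns\Big)^q\Big)+\lambda\Big(1+\Big(\frac{n+1}s\Big)^q\Big)\ge\Gamma_{\mathbb Z}\Big(1-\frac d\nu\Big).$$

Since $\nu>d$, this proves (b).

It remains to prove (c). Keep $z$ and $S$ as in (12). Let $K\supset S$ index the $k$ largest entries of $z$ in modulus, let $a$ be the smallest of these moduli, and put $w=z_{K^c}\ne0$. Write $\|w\|_1=\omega a$. Since $Az_K=-Aw$,

$$\alpha_k^2(s+da^2)\le\|Aw\|_2^2,\qquad da^p+\|w\|_p^p\le s. \tag{14}$$

Because $d\ge s$, the definition of $\Gamma_{\mathbb Z}$ gives

$$d+P(d+l)\ge(\Gamma_{\mathbb Z}-1)\,l\qquad\text{for all integers }l\ge0. \tag{15}$$

Suppose first that $\omega\le k$. Write $\omega=l+y$ with an integer $0\le l<k$ and $0<y\le1$. The vector $|w|$ lies in the polytope $\{0\le x_i\le a,\ \sum x_i=\omega a\}$. The nonzero entries of each vertex are $l$ copies of $a$ and one copy of $ya$. By convexity of the norm and concavity of $\sum x_i^p$,

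$$\|Aw\|_2^2\le\beta_k^2(l+y^2)a^2,\qquad\|w\|_p^p\ge(l+y^p)a^p.$$

So (14) gives

$$\gamma_k(l+y^2)\ge d+s/a^2\ge d+P(d+l+y^p).$$

The right side is concave as a function of $y^2$, since for $c>0$ the function $\sigma\mapsto(c+\sigma^{p/2})^{2/p}$ has the decreasing derivative $(1+c\sigma^{-p/2})^q$. By (15), the right side is at least $(\Gamma_{\mathbb Z}-1)(l+y^2)$ at $y=0$ and $y=1$, and hence for all $y$ between them. Thus $\gamma_k\ge\Gamma_{\mathbb Z}-1$.

Suppose next that $\omega>k$. The same polytope argument, with upper bound $\omega a/k$ on the entries, gives $\|Aw\|_2^2\le\beta_k^2\omega^2a^2/k$. Also $\|w\|_p^p\ge\omega a^p$. By (14),

$$\gamma_k\ge k\,\omega^{-2}\big(d+P(d+\omega)\big). \tag{16}$$

For $\omega\ge k$, the derivative of the right side has the sign of

$$\Big(\frac\omega{p(d+\omega)}-1\Big)P(d+\omega)-d\ \ge\ \frac{\omega-d}{\omega+d}\cdot\frac{(\omega+d)^2}s-d\ >\ 0.$$

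Here we used $p\le1/2$ and $\omega-d\ge s$. So the right side of (16) is at least its value at $\omega=k$, which is at least $\Gamma_{\mathbb Z}-1$ by (15). This completes the proof of Theorem 1.3. ∎

## 3 Optimal Conditions for Recovery using (1)

We first make the bound $\Gamma_{\mathbb R}$ explicit. For $t>1$, let $\delta(t,p)\in(0,1)$ be the solution of

$$\frac{(2-p)\,\delta}{1+\delta}\left(\frac{p\,\delta}{1-\delta}\right)^{p/(2-p)}=t-1. \tag{17}$$

The left side increases from $0$ to $\infty$, so the solution is unique. For $p=1$ and for $t=2$ it is the corresponding bound of Theorem 1.2.

**Theorem 3.1** *Let $0<p\le1$ and $t\ge4/(2+p)$. If $\delta_{\lceil ts\rceil}<\delta(t,p)$, then (1) uniquely recovers every $X$ with at most $s$ nonzero rows, for every $r\ge1$. Moreover,*

$$\lim_{s\to\infty}\delta^*(s,\lceil ts\rceil,p)=\delta(t,p),$$

*so no larger bound independent of $s$ has this property.*

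**Proof.** For $u>t-1$ let $\phi(u)=(u+u^{2/p})/(u-t+1)$. The sign of $\phi'(u)$ is that of

$$\psi(u)=\Big(1+\frac2pu^q\Big)(u-t+1)-u-u^{2/p},$$

and $\psi'(u)=\frac{2q}pu^{q-1}(u-t+1)>0$. Since $\phi$ tends to infinity at both ends of its domain, it decreases up to a unique point $u_0$ and increases afterwards.

We have $u_0\ge1$. This is clear if $t\ge2$. If $4/(2+p)\le t<2$, it follows from

$$\psi(1)=(1+2/p)(2-t)-2\le0.$$

For $\gamma>1$, the inequality $\gamma<\phi(u_0)$ is equivalent to

$$\max_{u>0}\big\{(\gamma-1)u-u^{2/p}\big\}<\gamma(t-1).$$

The maximum is attained at $u^q=p(\gamma-1)/2$ and equals $(1-p/2)(\gamma-1)u$. Substituting $\gamma=(1+\delta)/(1-\delta)$ and comparing with (17), we find

$$\phi(u_0)=\frac{1+\delta(t,p)}{1-\delta(t,p)}.$$

When $t=k/s$ we have $f(n)=\phi(n/s)$, so $\Gamma_{\mathbb R}=\phi(u_0)$. For general $t$ and $k=\lceil ts\rceil$, Theorem 1.3(a) therefore gives

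$$\delta^*(s,k,p)\ge\delta(k/s,p)\ge\delta(t,p).$$

Recovery follows from Theorem 1.1.

Finally, $n=\lceil u_0s\rceil$ is admissible in (3) for large $s$, and $f(n)\to\phi(u_0)$. The upper bound in Theorem 1.3(a) gives the limit. ∎

We now return to the order $2s+1$. Let $p_s(\delta)$ be the supremum of those $p\in(0,1]$ for which every matrix with $\delta_{2s+1}\le\delta$ satisfies (2).

**Theorem 3.2** *Let $s\ge1$ and $0<p\le1/(s+2)$, and put*

$$g_s(p)=s+2+s\,(1+2/s)^{2/p}.$$

*Then $g_s(p)-1\le\gamma^*(s,2s+1,p)\le g_s(p)$, with equality on the right if $s\ge5$. Consequently, for every fixed $s\ge1$,*

$$p_s(\delta)\sim\frac{2\log(1+2/s)}{\log\frac1{1-\delta}}\qquad\text{as }\delta\to1.$$

**Proof.** Here $d=s+1$, and the least admissible integer is $n=s+2$. At this point

$$f'(n)=1+\frac2{pn}P(n)-n-P(n)\ge1+P(n)-n>0.$$

By the shape of $\phi$ found above, $\Gamma_{\mathbb Z}=f(s+2)=g_s(p)$. Since $p\le1/3$, parts (a) and (c) of Theorem 1.3 give the two bounds. If $s\ge5$, then $(1-p)s\ge s-1\ge4$, and part (b) applies.

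Put $\gamma=(1+\delta)/(1-\delta)$. An exponent $p\le1/(s+2)$ with $g_s(p)>\gamma+1$ works for all matrices with $\delta_{2s+1}\le\delta$. An exponent $p\in(0,1]$ with $g_s(p)\le\gamma$ fails for a multiple of the first example in §2, taken with $n=s+2$. So for $\delta$ close to $1$, the number $p_s(\delta)$ lies between the solutions of $g_s(p)=\gamma+1$ and $g_s(p)=\gamma$. Both have the stated asymptotic behavior. ∎

The proof in [7] gives the same expression with $\log(1+1/s)$ in the numerator. Thus, as $\delta\to1$, its exponent can be enlarged by the factor $\log(1+2/s)/\log(1+1/s)$, and by no more.

Recovery is also stable everywhere below the threshold, with constants independent of $r$. Let $c_p$ denote the $p$-th absolute moment of a standard normal variable.

**Theorem 3.3** *Let $s,k,p$ be as in Theorem 1.3 and suppose that $\gamma_k<\gamma^*(s,k,p)$. Choose $0<\varepsilon<\alpha_k$ with $(\beta_k+\varepsilon)^2<\gamma^*(\alpha_k-\varepsilon)^2$, and put $\rho=(1+\varepsilon/(2\beta_k))^{-p}$.*

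*Suppose that $\|AX-B\|_F\le\zeta$, and let $\widehat X$ minimize $\|\cdot\|_{2,p}$ under this constraint. Then for every $S$ with $|S|\le s$,*

$$\|X-\widehat X\|_{2,p}^p\le\frac{2(1+\rho)}{1-\rho}\|X_{S^c}\|_{2,p}^p+\frac{2s^{1-p/2}}{c_p(1-\rho)}\Big(\frac{4\zeta}\varepsilon\Big)^p.$$

**Proof.** We claim that every $z\in\mathbb R^N$ satisfies

$$\|z_S\|_p^p\le\rho\|z_{S^c}\|_p^p+s^{1-p/2}\big(2\|Az\|_2/\varepsilon\big)^p. \tag{18}$$

If $\|z_S\|_2\le2\|Az\|_2/\varepsilon$, this follows from Hölder's inequality. Otherwise, let $z'=z+\frac{\varepsilon}{2\beta_k}z_S$, so that $\|Az'\|_2\le\varepsilon\|z_S\|_2$. The matrix

$$A'=A-\frac{(Az')\,z_S^T}{\langle z',z_S\rangle}$$

annihilates $z'$ and is within $\varepsilon$ of $A$ in operator norm. Hence $\gamma_k(A')<\gamma^*$, so $A'$ satisfies (2). Applying (2) to $z'$ gives (18).

Now let $Z=X-\widehat X$. Following the averaging argument of [7], apply (18) to $z=Z\xi$, where $\xi$ is a standard Gaussian vector in $\mathbb R^r$. Since $\mathbb E\|AZ\xi\|_2^p\le\|AZ\|_F^p\le(2\zeta)^p$, we obtain

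$$\|Z_S\|_{2,p}^p\le\rho\|Z_{S^c}\|_{2,p}^p+c_p^{-1}s^{1-p/2}(4\zeta/\varepsilon)^p.$$

The minimality of $\widehat X$ and the triangle inequality for $\|\cdot\|_{2,p}^p$ give

$$\|Z_{S^c}\|_{2,p}^p\le\|Z_S\|_{2,p}^p+2\|X_{S^c}\|_{2,p}^p.$$

Solving these two inequalities for $\|Z_S\|_{2,p}^p+\|Z_{S^c}\|_{2,p}^p$ proves the theorem. ∎

We end with a remark on the hypothesis in Theorem 1.3(b). For $s=1$, $k=3$ and $p=1$, part (d) gives $\gamma^*=5+2\sqrt6<10=\Gamma_{\mathbb Z}$. For $p$ slightly below $1$, a small rescaling of the first column of the second example makes it fail (2) while keeping $\gamma_3<10\le\Gamma_{\mathbb Z}$. So the identity $\gamma^*=\Gamma_{\mathbb Z}$ does not hold for all $p<1$. We have not optimized the constant $4$. When $p<1$ and $(1-p)(k-s-1)<4$, we prove only the bounds (a) and, where it applies, (c).
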